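\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\bbE}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\calT}{\mathcal T}
\newcommand{\ve}{\varepsilon}
\newcommand{\olx}{\overline{x}}
\newcommand{\one}{{\bf 1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Payoffs that guarantee threshold rules in constrained optimal stopping of a regime-switching geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

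\begin{abstract}
We study discounted optimal stopping of a geometric Brownian motion with finitely many regimes, each with drift below the discount rate. Stopping is allowed only at Poisson times and only in a given set of admissible regimes. Among continuous nonnegative payoffs of at most linear growth, we determine exactly those for which a threshold rule is optimal for all values of the model parameters. There is one such class for a single admissible regime, and a strictly smaller one for two or more. For payoffs in the relevant class, any solution of linear growth to the free boundary problem is the value function, and no inequality has to be checked. For payoffs in the larger class and any number of admissible regimes, some threshold rule earns at least half of the value from all initial states simultaneously. The constant $1/2$ is best possible over all such models and payoffs.
\end{abstract}

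\section{Introduction}
The choice of an investment date is commonly modelled, following McDonald and Siegel \cite{MS}, by the problem
\begin{equation}\label{intro}
\sup_{\tau\in\calT}\bbE\left[e^{-r\tau}\pi(X_\tau)\right].
\end{equation}
Here $r>0$ is a discount rate, $X$ a cash flow, $\pi$ a payoff and $\calT$ the set of available stopping times. One hopes for a solution of threshold type, which stops at the first opportunity at which $X$ is above a fixed level. We ask which payoffs justify this hope when
\begin{equation}\label{SDE}
dX_t=X_t(\mu_{\theta_t}dt+\sigma_{\theta_t}dW_t),\qquad \mu_i<r,\quad \sigma_i>0,
\end{equation}
where $\theta$ is an irreducible Markov chain with $N$ states. Opportunities to stop arrive at rate $\eta_i\ge0$ in regime $i$. We call the regimes in $A:=\{i:\eta_i>0\}$ admissible, and we let the threshold depend on the regime.

Our starting point is the work of Arai and Takenaka \cite{AT}, who treat $N=2$, $|A|=1$ and $\pi(x)=\alpha(x-K)^+-I$. They solve a free boundary problem explicitly. Theorem 4.2 of their 2022 preprint identifies the solution with the value function and gives an optimal threshold rule, provided that two inequalities, tested numerically, hold. The abstract of the journal version no longer has this proviso, and we regard that case as known.

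Several other works are related. Poisson stopping goes back to Dupuis and Wang \cite{DW}; see \cite{ALSS,H} for linear diffusions and \cite{LR} for Hunt processes. Nishihara \cite{N} studies the regime constraint. Unconstrained problems with regime switching are solved in \cite{GZ,JP} for the American put. For a given diffusion without switching, Arkin and Slastnikov \cite{AS} give necessary and sufficient conditions for a threshold solution. Closest to our question are results on random walks and L\'evy processes. Lin and Yao \cite{LY} and Christensen and Irle \cite{CI} prove that increasing log-concave rewards lead to one-sided solutions, and Hsiau, Lin and Yao \cite{HLY} show that this shape is necessary when the drift is unrestricted. These results need independent increments, which are lost once two regimes are admissible.

We work with continuous nonnegative payoffs of at most linear growth and define two explicit classes $\calP_2\subsetneq\calP_1$ (Definition \ref{def-P}). Our results are as follows.
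\begin{itemize}
\item Fix $N$, $A$ and $r$. A threshold rule is optimal for all values of the remaining parameters if and only if $\pi\in\calP_1$ when $|A|=1$, and if and only if $\pi\in\calP_2$ when $|A|\ge2$. For these payoffs the inequalities assumed in \cite{AT} follow from the other conditions of the free boundary problem (Theorem \ref{main}).
\item For $\pi\in\calP_1$ and any $A$, one threshold rule earns at least half of the value from every initial state. No larger constant holds for all such payoffs and all models (Theorem \ref{half}).
\end{itemize}
The positive part of the payoff of \cite{AT} lies in $\calP_2$, so their theorem extends to all $N$, $A$ and intensities. On the other hand, log-concavity is no longer sufficient. For a call with a small surtax on high values, every threshold rule can be suboptimal, already with two regimes and one Poisson process (Example \ref{tax}).

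The case $|A|=1$ adapts the random walk methods of \cite{CI,HLY,LY} to the restriction $\mu_i<r$, and the closed form we give there rests on \cite{DLT}. The main contributions are the characterization for $|A|\ge2$ and the sharp constant $1/2$, which to our knowledge are new. The key lemma says that a whole convex family of functions has a single crossing. This viewpoint is due to Quah and Strulovici \cite{QS}, although we do not use their results.

Section 2 sets up the model and the two classes. Section 3 treats the variational inequality. Section 4 states the two theorems and proves their positive parts. Section 5 proves the converse parts by sending parameters to extreme values, and Section 6 concludes.

\section{Preliminaries and problem formulation}
Let $\theta$ be an irreducible Markov chain on $E=\{1,\dots,N\}$ with generator $Q=(q_{ij})$, and put $q_i:=-q_{ii}$. Let $W$ be a Brownian motion and $J^i$ a Poisson process of rate $\eta_i\ge0$, all independent. We assume $A\ne\emptyset$. The process $X$ is given by (\ref{SDE}), and $T_1<T_2<\cdots$ are the jump times of $\sum_i\int_0^\cdot\one_{\{\theta_s=i\}}dJ^i_s$. From any initial state, $(\theta_{T_1},X_{T_1})$ has a positive density on $A\times(0,\infty)$.

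A \emph{payoff} is a continuous function $\pi:[0,\infty)\to[0,\infty)$, not identically zero, with $\pi(x)\le C(1+x)$. Let $\calT$ be the set of stopping times of $(\theta,W,J^1,\dots,J^N)$ with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$. Discounted quantities are zero at time $\infty$. The value functions are
\[
v_i(x):=\sup_{\tau\in\calT}\bbE^{i,x}\left[e^{-r\tau}\pi(X_\tau)\right],\qquad i\in E,\ x>0 .
\]
Since one may refuse to stop, a signed payoff has the same value as its positive part. For $b\in[0,\infty]^A$, the \emph{threshold rule} $\tau_b$ is the first $T_n$ with $X_{T_n}\ge b_{\theta_{T_n}}$. Its expected reward is denoted by $V^b_i(x)$.

To an initial regime $i$ and $\tau\in\calT$ we attach the \emph{discounted law} $\nu(ds):=\bbE^i[e^{-r\tau};X_\tau/X_0\in ds]$, and we write
\[
\nu f(x):=\int f(xs)\,\nu(ds).
\]
The process $X/X_0$ does not depend on $X_0$, so $\nu\pi(x)\le v_i(x)$ for \emph{every} $x$. Put $\delta:=r-\max(0,\mu_1,\dots,\mu_N)$ and $\kappa:=\max_i\eta_i/(\eta_i+\delta)<1$. Then $\bbE[e^{-\delta T_1}]\le\kappa$. As $e^{-rt}X_t$ is a supermartingale and $\tau\ge T_1$, every discounted law satisfies
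\begin{equation}\label{moments}
\int\nu(ds)\le\kappa,\qquad\int s\,\nu(ds)\le\kappa .
\end{equation}
Let $\calM$ be the set of measures on $(0,\infty)$ for which both integrals are at most $1$. Let $\calM^\circ$ consist of those for which both are less than $1$ and the support is unbounded. If a rule stops at $T_1$ whenever $X_{T_1}$ is large, its discounted law is in $\calM^\circ$.

Let $\calB$ be the Banach space of Borel functions on $E\times(0,\infty)$ with finite norm $\sup_{i,x}|u_i(x)|/(1+x)$. By (\ref{moments}), the operator $(Pu)_i(x):=\bbE^{i,x}[e^{-rT_1}u_{\theta_{T_1}}(X_{T_1})]$ has norm at most $\kappa$. By the strong Markov property, $V^b$ is therefore the unique solution in $\calB$ of
\begin{equation}\label{Vb}
V=P\left(\pi\one_{\{x\ge b_i\}}+V\one_{\{x<b_i\}}\right).
\end{equation}
The next lemma is standard dynamic programming; compare \cite{DW,LR}.

\begin{lem}\label{DP}
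\begin{enumerate}
\item[(a)] The function $v$ is positive and continuous, and is the unique solution in $\calB$ of $v=P(\pi\vee v)$.
\item[(b)] For $\tau\in\calT$, the loss $v_j(z)-\bbE^{j,z}[e^{-r\tau}\pi(X_\tau)]$ equals
\begin{equation}\label{loss}
\bbE^{j,z}\Big[\sum_{T_n<\tau}e^{-rT_n}(\pi-v_{\theta_{T_n}})^+(X_{T_n})+e^{-r\tau}(v_{\theta_\tau}-\pi)^+(X_\tau)\Big].
\end{equation}
In particular, it is optimal to stop at the first $T_n$ at which $\pi\ge v$.
\item[(c)] No threshold rule is optimal from any initial state if
\begin{equation}\label{bad}
v_i(x)<\pi(x)\ \text{ and }\ v_i(x')>\pi(x')\quad\text{for some }i\in A\text{ and }x<x'.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The map $u\mapsto P(\pi\vee u)$ is a contraction and preserves continuity. Its fixed point $u$ is continuous, and $u\ge P\pi>0$. The variables $S_n:=e^{-rT_n}(\pi\vee u_{\theta_{T_n}})(X_{T_n})$ have summable expectations, and the conditional expectation of $S_{n+1}$ at time $T_n$ is $e^{-rT_n}u_{\theta_{T_n}}(X_{T_n})$. Summing $S_n-S_{n+1}$ over $T_n<\tau$ gives (b) with $u$ in place of $v$. The expression (\ref{loss}) is nonnegative and vanishes for the first $T_n$ at which $\pi\ge u$. Hence $u=v$.

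For (c), take any $b$. If $b_i>x$, then $\tau_b$ continues near $(i,x)$. Otherwise it stops near $(i,x')$. In both cases the time $T_1$ contributes a positive amount to (\ref{loss}).
\end{proof}

We call a function on $(0,\infty)$ \emph{unimodal} if, outside a null set, it is nondecreasing on $(0,c)$ and nonincreasing on $(c,\infty)$ for some $c\in[0,\infty]$. Almost everywhere limits of sequences of unimodal functions are unimodal, as one sees along a subsequence on which $c$ converges.

\begin{dfn}\label{def-P}
Put $G(x):=\pi(x)/x$. A payoff belongs to $\calP_1$ if there is $\olx\in[0,\infty]$ such that
\begin{enumerate}
\item[(P1)] $y\mapsto G(e^y)$ is nondecreasing and log-concave on $(-\infty,\log\olx)$, the value $0$ being allowed;
\item[(P2)] on $(\olx,\infty)$, $\pi$ is concave and $G$ is nonincreasing.
\end{enumerate}
Such a payoff is nondecreasing and locally absolutely continuous on $(0,\infty)$. It belongs to $\calP_2$ if moreover
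\begin{enumerate}
\item[(P3)] $x^{-a}\pi'(x)$ and $\pi'(x)+a\pi(x)/x$ are unimodal for every $a\ge0$.
\end{enumerate}
\end{dfn}

The choice $a=0$ shows that a payoff in $\calP_2$ is first convex and then concave, where either part may be absent.

\begin{exa}\label{tax}
Concave payoffs and the calls $\alpha(x-K)^+$ belong to $\calP_2$. Now consider a call with a surtax,
\[
\pi(x)=(x-K)^+-t(x-K')^+,\qquad 0<K<K',\quad 0<t\le1 .
\]
Here $G(x)=1-K/x$ on $(K,K')$ and $G(x)=1-t-(K-tK')/x$ on $(K',\infty)$. So $\pi\in\calP_1$, with $\olx=K'$ if $tK'\ge K$ and $\olx=\infty$ otherwise. The function $x^{-a}\pi'$ is always unimodal. For $a>0$, the function $\pi'+aG$ rises up to $K'$, jumps down there, and rises again exactly when $tK'<K$. Thus $\pi\in\calP_2$ if and only if $t\ge K/K'$. For smaller $t$, the function $\pi(e^y)$ is nondecreasing and log-concave, but $\pi\notin\calP_2$.
\end{exa}

For $\pi\in\calP_1$ we take the smallest $\olx$ for which (P1) and (P2) hold.

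\begin{lem}\label{shape}
Let $\pi\in\calP_1$.
\begin{enumerate}
\item[(a)] If $x\ge\olx$ and $x>0$, then $\pi(x)>0$ and $\nu\pi(x)\le\max\{\int d\nu,\int s\,d\nu\}\,\pi(x)$ for $\nu\in\calM$.
\item[(b)] We have $v_i(x)<\pi(x)$ for all large $x$.
\item[(c)] If $x<x'<\olx$ and $\pi(x)>0$, then $\pi(x's)/\pi(x')\le\pi(xs)/\pi(x)$ for $s\ge1$, with strict inequality for all large $s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\olx>0$, replace $\pi(z)$ by $G(\olx)z$ on $[0,\olx]$. In all cases we obtain a nonnegative concave majorant that agrees with $\pi$ at $x$. Its supporting line at $x$ has nonnegative slope and intercept, not both zero. Integrate this line against $\nu$.

(b) For $\olx<\infty$ use (a). Otherwise $G$ increases to a finite limit, and $v_i(x)\le\kappa G(\infty)x$.

(c) The claim reads $G(x's)/G(xs)\le G(x')/G(x)$. It holds because the derivative of $\log G(e^y)$ is nonnegative and nonincreasing before $\log\olx$, and nonpositive afterwards. The right side exceeds $1$: otherwise $G$ would be constant on $[x,\olx)$, and $x$ could replace $\olx$. The left side has upper limit at most $1$ as $s\to\infty$, because $G$ is eventually nonincreasing or has a finite positive limit.
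\end{proof}

\section{Variational inequality}
Write $\calA_if:=\mu_ixf'+\frac12\sigma_i^2x^2f''$. The equations of the variational inequality form the following free boundary problem.

\begin{prob}\label{FBP}
Find $V\in\calB$ with components in $C^2(0,\infty)$, and $b\in(0,\infty)^A$, such that
\begin{gather}
\calA_iV_i-rV_i+\sum_jq_{ij}V_j+\eta_i(\pi-V_i)\one_{\{x\ge b_i\}}=0,\qquad i\in E,\ x>0,\label{ODE}\\
V_i(b_i)=\pi(b_i),\qquad i\in A.\label{match}
\end{gather}
The last term of (\ref{ODE}) is absent for $i\notin A$.
\end{prob}

The full variational inequality also asks that
\begin{equation}\label{ineq}
V_i>\pi\ \text{ on }(0,b_i),\qquad V_i<\pi\ \text{ on }(b_i,\infty),\qquad i\in A.
\end{equation}
This is the hypothesis of Theorem 4.2 in \cite{AT}. We do not impose it.

\begin{prop}\label{FK}
A pair $(V,b)$ with $b\in(0,\infty)^A$ solves Problem \ref{FBP} if and only if $V=V^b$ and (\ref{match}) holds.
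\end{prop}

\begin{proof}
Let $R^i_\rho$, $\rho\ge r$, be the resolvent of $\calA_i$. It maps Borel functions of linear growth to continuous ones. For continuous $f$ of linear growth, $R^i_\rho f$ is the only $C^2$ solution $w$ of linear growth to $(\rho-\calA_i)w=f$, because the exponents of the homogeneous solutions lie outside $[0,1]$. Conditioning on the first switch or opportunity shows that $V=Pu$ solves
\[
V_i=R^i_{r+q_i+\eta_i}\Big(\sum_{j\ne i}q_{ij}V_j+\eta_iu_i\Big),\qquad i\in E,
\]
and the right side is a contraction in $V$. Thus $Pu$ is continuous for each $u\in\calB$. For continuous $u$, it is the unique $C^2$ solution in $\calB$ of
\begin{equation}\label{linear}
\calA_iV_i-rV_i+\sum_jq_{ij}V_j+\eta_i(u_i-V_i)=0 .
\end{equation}
Under (\ref{match}), the argument of $P$ in (\ref{Vb}) is continuous. Hence (\ref{Vb}) and (\ref{ODE}) are equivalent.
\end{proof}

For $A=\{1\}$ the problem reduces to one explicit scalar equation. Let $e_1$ be the first unit vector, and put
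\begin{gather*}
\Psi(\beta):=Q+\operatorname{diag}\left(\tfrac12\sigma_i^2\beta(\beta-1)+\mu_i\beta-r\right),\\
F^L(\beta):=\det(-\Psi(\beta)),\qquad F^U(\beta):=\det(\eta_1e_1e_1^\top-\Psi(\beta)).
\end{gather*}
These polynomials have degree $2N$ and the same leading coefficient. For $0\le\re\beta\le1$ both matrices are strictly diagonally dominant, and they remain so if $Q$ is replaced by $tQ$ with $t\in[0,1]$. Counting zeros at $t=0$, we find that each polynomial has $N$ zeros in $\re\beta<0$ and $N$ in $\re\beta>1$. Denote the latter, with multiplicity, by $\beta_1,\dots,\beta_N$ for $F^L$ and by $\gamma_1,\dots,\gamma_N$ for $F^U$.

Let $\nu_i$ be the discounted law of $T_1$ from regime $i$. Let $H\in\calM^\circ$ be the discounted law, from regime $1$, of the first $T_n$ with $X_{T_n}\ge X_0$. Put $U:=\sum_{n\ge0}H^{*n}$, with multiplicative convolution, and write $\widehat\nu(\beta):=\int s^\beta\nu(ds)$.

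\begin{prop}\label{closed}
Let $A=\{1\}$ and $f:=\pi-H\pi$. Then
\begin{equation}\label{WH}
1-\widehat H(\beta)=\frac1{\widehat U(\beta)}=\prod_{k=1}^N\frac{\beta_k-\beta}{\gamma_k-\beta},\qquad\re\beta\le1 .
\end{equation}
For $b\in[0,\infty)$, the function $w^b:=U(f\one_{[b,\infty)})$ equals $V^b_1$ on $(0,b)$ and $\pi$ on $[b,\infty)$, and $V^b_i=\nu_iw^b$. For $b>0$, the function $V^b$ satisfies (\ref{match}) if and only if $f(b)=0$. If $\pi(x)=\alpha(x-K)^+$ with $\alpha,K>0$, the only root is
\begin{equation}\label{product}
x^*=K\prod_{k=1}^N\frac{\beta_k(\gamma_k-1)}{(\beta_k-1)\gamma_k}.
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1:} Apply (\ref{linear}) to $u=x^\beta$ with $0\le\re\beta\le1$. This gives $\widehat\nu_i(\beta)=\eta_1[(\eta_1e_1e_1^\top-\Psi(\beta))^{-1}]_{i1}$, and hence $1-\widehat\nu_1=F^L/F^U$.

Regard discounting as killing. Then $(X_{T_n})$ is a multiplicative random walk with defective, atomless step law $\nu_1$, and $H$ is its ascending ladder law. The Wiener--Hopf factorization \cite[Chapter XVIII]{F} states that $1-\widehat\nu_1=(1-\widehat H)(1-\widehat H_-)$ on $\re\beta=0$. Here $H_-$ is the descending ladder law, which lives on $(0,1]$ and has mass at most $\kappa$. With $\Pi(\beta)$ denoting the product in (\ref{WH}), we get
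\[
\frac{1-\widehat H}{\Pi}=\frac{F^L}{F^U\,\Pi\,(1-\widehat H_-)}\qquad\text{on }\re\beta=0.
\]
The left side extends to a bounded analytic function on the left half-plane, and the right side to one on the right half-plane. By the theorems of Morera and Liouville both are constant, and $\beta\to-\infty$ shows that the constant is $1$. By (\ref{moments}), the identity extends to $\re\beta\le1$.

{\bf Step 2:} Let $w$ equal $V_1^b$ on $(0,b)$ and $\pi$ on $[b,\infty)$. A first passage over $b$ occurs at a ladder time, so $w=Hw$ on $(0,b)$. On $[b,\infty)$ we have $w-Hw=f$. Since $H$ is a contraction, $w=w^b$, and (\ref{Vb}) gives $V^b_i=\nu_iw^b$. Also $V_1^b(b)=H\pi(b)$.

For the call, $f<0$ on $(0,K]$, and $f(x)=\alpha x(1-\widehat H(1))-\alpha K(1-\widehat H(0))$ for $x\ge K$. This gives (\ref{product}).
\end{proof}

The measures $\nu_i$, $H$ and $U$ have rational transforms, so partial fractions give them explicitly. Formula (\ref{product}) is the threshold of Darling, Liggett and Taylor \cite{DLT}, evaluated for the embedded walk. Rational factors are used in the same way in \cite{BL}.

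\section{Verification}
The verification rests on the following crossing property.

\begin{lem}\label{cross}
Let $\nu\in\calM^\circ$. Suppose that $\pi\in\calP_2$, or that $\pi\in\calP_1$ and $\nu$ lives on $[1,\infty)$. If $x<x'$ and $\nu\pi(x)\le\pi(x)$, then $\nu\pi(x')<\pi(x')$.
\end{lem}

\begin{proof}
The support of $\nu$ is unbounded, so $\pi(x)\ge\nu\pi(x)>0$. By Lemma \ref{shape}(a) we may assume $x'<\olx$. If $\nu$ lives on $[1,\infty)$, integrate Lemma \ref{shape}(c).

Now let $\pi\in\calP_2$, and suppose that $\nu\pi(x')\ge\pi(x')$. Let $\rho$ be the restriction of $\nu$ to $(s_0,\infty)$. For large $s_0$, Lemma \ref{shape}(c) provides $t$ with
\[
\rho\pi(x')/\pi(x')<t<\rho\pi(x)/\pi(x).
\]
For small $\ve>0$, the measure $\nu':=(1+\ve t)\nu-\ve\rho$ is in $\calM$. It satisfies $\nu'\pi(x)<\pi(x)$ and $\nu'\pi(x')>\pi(x')$. This contradicts Lemma \ref{key} below.
\end{proof}

Put $\calP_A:=\calP_1$ if $|A|=1$, and $\calP_A:=\calP_2$ if $|A|\ge2$. We can now state the main theorem.

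\begin{thm}\label{main}
Fix $N\ge1$, a nonempty set $A\subset E$, a rate $r>0$ and a payoff $\pi$.
\begin{enumerate}
\item[(i)] Let $\pi\in\calP_A$. For every irreducible $Q$, all $\mu_i<r$ and $\sigma_i>0$, and all intensities with admissible set $A$, there is $x^*\in[0,\infty)^A$ such that $(v,x^*)$ satisfies (\ref{ineq}). The rule $\tau_{x^*}$ is optimal from every initial state. Every solution of Problem \ref{FBP} equals $(v,x^*)$. A solution exists if and only if all $x_i^*$ are positive, which is the case if $\pi$ vanishes near $0$.
\item[(ii)] Let $\pi\notin\calP_A$. Then there are such parameters, with one common intensity on $A$, for which no threshold rule is optimal from any initial state.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) is proved in Section 5. We prove (i) in four steps.

{\bf Step 1:} We establish (\ref{ineq}) for $A=\{1\}$, using the representation by the maximum familiar from \cite{CI,DLT}. Let $f=\pi-H\pi$. By Lemmas \ref{cross} and \ref{shape}(b), there is $x^*\in[0,\infty)$ with $f<0$ on $(0,x^*)$ and $f>0$ on $(x^*,\infty)$.

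The function $f^+$ is nondecreasing. Indeed, on $(x^*,\olx)$ it is the product of $\pi$ and $1-H\pi/\pi$, which are nonnegative and nondecreasing by Lemma \ref{shape}(c). For $\olx\le x<x'$ and $s\ge1$, concavity gives $\pi(x's)-\pi(xs)\le s(\pi(x')-\pi(x))$, so $f(x')\ge f(x)$ by (\ref{moments}).

Let $M$ be the overall maximum of the killed walk started at $1$. Its law is $(1-\widehat H(0))U$. With $\phi:=f^+/(1-\widehat H(0))$ and $V:=V^{x^*}$, we have $w^{x^*}(x)=\bbE[\phi(xM)]$. If the walk is killed at its first step, then $M=1$. Otherwise $M$ is at least the first step times an independent copy of $M$. Therefore
\[
w^{x^*}\ge(1-\kappa)\phi+\nu_1w^{x^*}=(1-\kappa)\phi+V_1 .
\]
This gives $V_1<\pi$ on $(x^*,\infty)$. Since $\pi=Uf$, on $(0,x^*)$ we have $V_1=Uf^+=\pi+Uf^->\pi$. Now (\ref{Vb}) reads $V=P(\pi\vee V)$, so $V=v$.

{\bf Step 2:} We establish (\ref{ineq}) for $\pi\in\calP_2$ and any $A$. Suppose that $v_i(x')\ge\pi(x')$. Let $\nu$ be the discounted law of the optimal rule of Lemma \ref{DP}(b) from $(i,x')$. It is in $\calM^\circ$ by Lemma \ref{shape}(b), and $\nu\pi(x')\ge\pi(x')$. By Lemma \ref{cross},
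\[
v_i(x)\ge\nu\pi(x)>\pi(x)\qquad\text{for all }x<x'.
\]
So (\ref{ineq}) holds with the finite thresholds $x_i^*:=\sup\{x:v_i(x)\ge\pi(x)\}$, where $\sup\emptyset=0$.

In both cases (\ref{loss}) shows that $\tau_{x^*}$ is optimal. If all $x_i^*$ are positive, then $(v,x^*)$ solves Problem \ref{FBP} by continuity and Proposition \ref{FK}. Since $v>0$, they are positive if $\pi$ vanishes near $0$.

{\bf Step 3:} Let $(V,b)$ be any solution of Problem \ref{FBP}, so that $V=V^b$. If $|A|=1$, then $f(b)=0$ and hence $b=x^*$. We may therefore assume $\pi\in\calP_2$. We claim that
\begin{equation}\label{below}
b_i\le x_i^*\quad\text{and}\quad V^b_i\ge\pi\text{ on }(0,b_i),\qquad i\in A.
\end{equation}
Put $Z_t:=X_t/b_{\theta_t}$ when $\theta_t\in A$. Let $H_i\in\calM^\circ$ be the discounted law, from regime $i$, of the first $T_n$ with $Z_{T_n}\ge Z_0$. It does not depend on $X_0$, and (\ref{match}) says that $H_i\pi(b_i)=\pi(b_i)$. By Lemma \ref{cross}, $v_i\ge H_i\pi>\pi$ on $(0,b_i)$. Thus $b_i\le x_i^*$.

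Start from $(i,x)$ with $x<b_i$. Let $\xi_0=0$, and let $\xi_{k+1}$ be the first opportunity after $\xi_k$ at which $Z\ge Z_{\xi_k}$. If $\tau_b$ is finite, it is one of the $\xi_k$. As $H_j\pi\ge\pi$ on $(0,b_j)$, the sequence $e^{-r(\xi_k\wedge\tau_b)}\pi(X_{\xi_k\wedge\tau_b})$ is a submartingale. It is dominated by the integrable variable $\pi(x)+\sum_ne^{-rT_n}\pi(X_{T_n})$ and converges to $e^{-r\tau_b}\pi(X_{\tau_b})$. This proves (\ref{below}).

{\bf Step 4:} Suppose that $c:=\max_jx_j^*/b_j>1$, and let $i$ attain the maximum. Put $b':=x^*/c$, so that $b'\le b$ and $b_i'=b_i$. By scaling, the discounted law $\nu$ of $\tau_{b'}$ from $(i,b_i)$ is that of $\tau_{x^*}$ from $(i,x_i^*)$. Hence $\nu\pi(x_i^*)=\pi(x_i^*)$, and Lemma \ref{cross} gives
\[
V_i^{b'}(b_i)=\nu\pi(b_i)>\pi(b_i)=V_i^b(b_i).
\]
But $\tau_{b'}\le\tau_b$, so (\ref{below}) and the strong Markov property at $\tau_{b'}$ give $V^{b'}\le V^b$. This contradiction shows that $b=x^*$ and $V=v$.
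\end{proof}

We say that a function $F$ has an \emph{upcrossing} if $F(x)<0<F(x')$ for some $x<x'$.

\begin{lem}\label{key}
If $\pi\in\calP_2$ and $\nu\in\calM$, then $\nu\pi-\pi$ has no upcrossing.
\end{lem}

\begin{proof}
If $\olx=0$, use Lemma \ref{shape}(a). Otherwise $\pi(x)\le Cx$.

{\bf Step 1:} We first smooth the payoff. Put $\pi_\ve(x):=\bbE[\pi(xe^{\ve W_1})]$ for $\ve\in(0,1]$. As $\ve\to0$, we have $\nu\pi_\ve-\pi_\ve\to\nu\pi-\pi$ pointwise. So it suffices to exclude upcrossings of
\[
D(y):=\int g(y+\log s)\,\nu(ds)-g(y),\qquad g(y):=\pi_\ve(e^y).
\]
The function $g$ is smooth, and $g$ and $g'$ are positive and bounded by a multiple of $e^y$. Hence $D$ can be differentiated under the integral.

The payoff $\pi_\ve$ satisfies (P3). Indeed, in the variable $y$, each function in (P3) for $\pi_\ve$ is the corresponding function for $\pi$ convolved with a multiple of a Gaussian density. By Ibragimov's theorem \cite{I}, the convolution of a unimodal density with a log-concave density is unimodal. Our functions are nonnegative, so we may restrict them to $[-n,n]$, apply this theorem and let $n\to\infty$.

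Put $m:=g'-g$ and $k:=m'=e^{2y}\pi_\ve''(e^y)$. Differentiating the functions in (P3), we obtain that
\begin{equation}\label{signs}
k-ag'\ \text{ and }\ k+am\ \text{ have no upcrossing, for every }a\ge0.
\end{equation}
In particular there is $\hat y\in[-\infty,\infty]$ with $k\ge0$ to its left and $k\le0$ to its right.

{\bf Step 2:} Fix $y_0\in\mathbb R$. There are three cases.

\emph{Case 1: $y_0\le\hat y$.} Put $a:=k(y_0)/g'(y_0)\ge0$ and $u:=g'-(1+a)g$, so that $u'=k-ag'$. For $a'>a$, the function $k-a'g'$ is negative at $y_0$, and so is nonpositive to the right of $y_0$ by (\ref{signs}). Thus $u'\le0$ there. To the left of $y_0$ we have $u'\ge0$: use $a'\uparrow a$ if $a>0$, and $y_0\le\hat y$ if $a=0$. So $u$ is maximal at $y_0$. Moreover $u(y_0)\ge0$, because $u\ge-(1+a)g$ and $g(-\infty)=0$. Since $\int d\nu\le1$,
\[
D'(y_0)-(1+a)D(y_0)=\int u(y_0+\log s)\,\nu(ds)-u(y_0)\le0 .
\]

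\emph{Case 2: $y_0>\hat y$ and $m(y_0)>0$.} Put $a:=-k(y_0)/m(y_0)\ge0$ and $u:=g'+ag>0$, so that $(e^{-y}u)'=e^{-y}(k+am)$. Using (\ref{signs}) with $a'\downarrow a$, we see that this derivative is nonnegative to the left of $y_0$. It is nonpositive to the right: use $a'\uparrow a$ if $a>0$, and $y_0>\hat y$ if $a=0$. Hence $u(y_0+\log s)\le s\,u(y_0)$ for all $s>0$. Since $\int s\,d\nu\le1$,
\[
D'(y_0)+aD(y_0)=\int u(y_0+\log s)\,\nu(ds)-u(y_0)\le0 .
\]

\emph{Case 3: $y_0>\hat y$ and $m(y_0)\le0$.} The tangent to $\pi_\ve$ at $e^{y_0}$ has positive slope and intercept $-m(y_0)\ge0=\pi_\ve(0)$. It lies above $\pi_\ve$ on $[e^{\hat y},\infty)$ by concavity, and then on $[0,e^{\hat y}]$ by convexity. Integrating it against $\nu$ gives $D(y_0)\le0$.

{\bf Step 3:} Suppose that $D(y_1)<0<D(y_2)$ with $y_1<y_2$. Then $y_2$ is not in Case 3. If $y_2>\hat y$, it follows that $m\ge m(y_2)>0$ on $(\hat y,y_2]$. So every point of $[y_1,y_2]$ is in Case 1 or Case 2, and the numbers $a$ are bounded on this interval. Thus $D'\le L|D|$ there for a constant $L$. Gronwall's inequality, started at the last zero of $D$ before $y_2$, gives $D(y_2)\le0$, a contradiction.
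\end{proof}

For payoffs in $\calP_1\setminus\calP_2$, the loss caused by using thresholds has a sharp bound.

\begin{thm}\label{half}
\begin{enumerate}
\item[(i)] If $\pi\in\calP_1$, then in every model of Section 2 there is $b\in[0,\infty)^A$ with $V^b_i(x)\ge\frac12v_i(x)$ for all $(i,x)$.
\item[(ii)] For every $c>\frac12$ there are a model, with $N$ depending on $c$, and a bounded $\pi\in\calP_1$ such that no $b$ satisfies $V^b_i(x)\ge c\,v_i(x)$ for all $(i,x)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (ii) is proved in Section 5. For (i), suppose that $v_i(x')>2\pi(x')$. Then $x'<\olx$ by Lemma \ref{shape}(a). Choose a discounted law from regime $i$ with $\nu\pi(x')>2\pi(x')$. As $\pi$ is nondecreasing, the set $\{s<1\}$ contributes at most $\pi(x')$ to this integral. If $x<x'$ and $\pi(x)>0$, Lemma \ref{shape}(c) gives
\[
\frac{v_i(x)}{\pi(x)}\ge\int_{[1,\infty)}\frac{\pi(x's)}{\pi(x')}\,\nu(ds)>1 .
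\]
Let $b_i:=\sup\{x:v_i(x)>2\pi(x)\}$, with $\sup\emptyset=0$. It is finite by Lemma \ref{shape}(b). We have $v_i\ge\pi$ on $(0,b_i)$ and $v_i\le2\pi$ on $[b_i,\infty)$. For $\tau_b$ the sum in (\ref{loss}) vanishes, and the last term has expectation at most $V^b$. Hence $v-V^b\le V^b$.
\end{proof}

As a numerical illustration, take the first example of \cite{AT}. In our labelling it has $r=0.1$, $\pi(x)=(x-1)^+$, $(\mu_1,\sigma_1,q_{12},\eta_1)=(0.05,0.1,1,1)$ and $(\mu_2,\sigma_2,q_{21},\eta_2)=(-0.1,0.2,2,0)$. The zeros are $\beta_k\approx3.524,\,17.18$ and $\gamma_k\approx9.024,\,19.37$. Formula (\ref{product}) gives $x^*\approx1.250$, in agreement with the value reported there.

\section{Asymptotic behaviors and the converse statements}
The first two subsections prove Theorem \ref{main}(ii). Fix $N$, $r$ and $A\ni1$. \emph{In these two subsections we assume that (\ref{bad}) occurs in no model with a common intensity on $A$.} By Lemma \ref{DP}(c), it suffices to deduce that $\pi\in\calP_A$.

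For $\zeta>0$ and $\beta>1$, put $\sigma^2:=2r/(\zeta\beta)$, $\mu:=\frac12\sigma^2(1+\zeta-\beta)$ and $\calL f:=\frac12\sigma^2x^2f''+\mu xf'-rf$. Then
\[
\calL x^\gamma=\tfrac12\sigma^2(\gamma+\zeta)(\gamma-\beta)x^\gamma ,
\]
and $\gamma=1$ shows that $\mu<r$. We use the classical change of scale (see \cite{DK})
\[
\widetilde f(t):=x^\zeta f(x),\qquad t=x^{\zeta+\beta},
\]
under which $\calL f(x)$ has the sign of $\widetilde f''(t)$.

Let $\calD$ be the set of $f\in C^2(0,\infty)$ with $|f|+x|f'|+x^2|f''|\le C(1+x)$ for some $C$. A function \emph{touches $\pi$ from above at $x$} if it is at least $\pi$ on $(0,\infty)$ and equals $\pi$ at $x$. Touching from below is defined likewise. Put
\begin{align*}
S^+&:=\{x:\text{some }\psi\in\calD\text{ with }\calL\psi(x)>0\text{ touches }\pi\text{ from below at }x\},\\
S^-&:=\{x:\text{some }\varphi\in\calD\text{ with }\calL\varphi(x)<0\text{ touches }\pi\text{ from above at }x\}.
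\end{align*}
If an open interval misses $S^+$, then $\widetilde\pi$ is concave on its image. Indeed, if $\widetilde\pi$ falls below a chord, a slightly convex parabola touches it locally from below at an interior point, and a cut-off produces $\psi\in\calD$. Likewise, if an open interval misses $S^-$, then $\widetilde\pi$ is convex on its image. In that case the local test function is glued to $C(1+x)$.

Let $R_\rho$ be the resolvent of the geometric Brownian motion with coefficients $(\mu,\sigma)$. For $\psi\in\calD$ we have $\lambda R_{r+\lambda}\psi-\psi=R_{r+\lambda}\calL\psi$, and $\lambda R_{r+\lambda}\calL\psi\to\calL\psi$ pointwise as $\lambda\to\infty$. Therefore
\begin{equation}\label{gain}
x'\in S^+\quad\Longrightarrow\quad\lambda R_{r+\lambda}\pi(x')>\pi(x')\ \text{ for all large }\lambda.
\end{equation}

\subsection{Slow switching: necessity of $\calP_1$}
{\bf Step 1:} We show that
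\begin{equation}\label{star}
\begin{gathered}
\text{if }\Phi(z)=pz^{\gamma}+qz^{\gamma'},\text{ with }p,q\ge0\text{ and }\gamma,\gamma'\in(-\zeta,\beta),\text{ touches $\pi$ from above at }x,\\
\text{then }\widetilde\pi\text{ is concave on }(x^{\zeta+\beta},\infty).
\end{gathered}
\end{equation}
Otherwise there is $x'\in S^+$ with $x'>x$. Give all regimes the coefficients $(\mu,\sigma)$, and take the common intensity to be a $\lambda$ as in (\ref{gain}). For either exponent, $e^{-rt}X_t^\gamma$ is a martingale times $e^{-ct}$ with $c>0$. Since $\tau\ge T_1>0$, we get $v_1(x)<\Phi(x)=\pi(x)$. Stopping at $T_1$ if no switch has occurred gives $v_1(x')\ge\lambda R_{r+\lambda+q_1}\pi(x')$. This exceeds $\pi(x')$ when $Q$ is small enough. Thus (\ref{bad}) holds, contrary to our assumption.

{\bf Step 2:} Suppose that $\pi(0)>0$, and take $\gamma\in(1,\beta)$. The ratio $\pi(z)/((z/\ve)^{-\zeta/2}+(z/\ve)^\gamma)$ attains its maximum at some $x_\ve>0$, to which (\ref{star}) applies. The maximum is at least $\pi(\ve)/2$, while the ratio tends to $0$ uniformly on each half-line $[z_0,\infty)$, $z_0>0$, as $\ve\to0$. So $x_\ve\to0$, and $\widetilde\pi$ is concave on $(0,\infty)$. Letting $\zeta\downarrow0$ and $\beta\downarrow1$ shows that $\pi$ is concave. Hence $\pi\in\calP_1$.

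{\bf Step 3:} Suppose from now on that $\pi(0)=0$. For $\gamma>1$ put $G_\gamma(z):=\pi(z)/z^\gamma$. Let $c(\gamma)$ be the infimum of the points at which some $p+qz^\gamma$ with $p,q\ge0$ touches $\pi$ from above. For $0<p<\sup\pi$, a maximizer $x_p$ of $(\pi(z)-p)/z^\gamma$ is such a point, so $c(\gamma)<\infty$. We record three facts.
\begin{enumerate}
\item[(A)] \emph{The function $c$ is nonincreasing.} For $\gamma'>\gamma$, the power $z^\gamma$ is a concave function of $z^{\gamma'}$ and can be replaced by its tangent.
\item[(B)] \emph{On $(c(\gamma),\infty)$, $\pi$ is a concave function of $z^\gamma$ and $G_\gamma$ is nonincreasing.} Let $x$ be a touching point. Concavity on $[x,\infty)$ follows from (\ref{star}) as $\zeta\downarrow0$ and $\beta\downarrow\gamma$. Thus the superlevel sets of $G_\gamma$ in $[x,\infty)$ are intervals. Also $G_\gamma\le G_\gamma(x)$ on $[x,\infty)$, because $p\ge0$.
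\item[(C)] \emph{If $c(\gamma)>0$, then $G_\gamma$ is maximal at $c(\gamma)$.} By (B), $(\pi(z)-p)/z^\gamma\le G_\gamma(x_p)\le G_\gamma(c(\gamma))$. Now let $p\downarrow0$.
\end{enumerate}
Put $\olx:=\sup_{\gamma>1}c(\gamma)$. Letting $\gamma\downarrow1$ in (B) gives (P2).

{\bf Step 4:} Let $x<\olx$ with $\pi(x)>0$, and put $\gamma_0:=\sup\{\gamma:c(\gamma)>x\}>1$. By (A), $c(\gamma)$ stays bounded and above $x$ as $\gamma\uparrow\gamma_0$. If $\gamma_0=\infty$, then (C) gives $\pi(z)\le\pi(c(\gamma))(z/x)^\gamma\to0$ for $z<x$, contradicting $\pi(x)>0$. So $\gamma_0<\infty$. By (B) with $\gamma\downarrow\gamma_0$, the function $G_{\gamma_0}$ is nonincreasing on $[x,\infty)$. For $1<\gamma<\gamma_0$ and any $z$, (C) now gives
\[
G_\gamma(z)\le G_{\gamma_0}(c(\gamma))\,c(\gamma)^{\gamma_0-\gamma}\le G_{\gamma_0}(x)\,c(\gamma)^{\gamma_0-\gamma}.
\]
In the limit, $G_{\gamma_0}(z)\le G_{\gamma_0}(x)$.

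Thus $\log G(e^y)$ has a global supporting line of positive slope at every point of $O:=\{y<\log\olx:\pi(e^y)>0\}$. On $O$ it equals the infimum of these lines, which is concave and nondecreasing. By continuity of $\pi$, the set $O$ therefore contains $[y,\log\olx)$ whenever it contains $y$. This proves (P1), and so $\pi\in\calP_1$.

\subsection{A short-lived regime: necessity of $\calP_2$}
Suppose that $1,2\in A$. We already know that $\pi\in\calP_1$.

{\bf Step 1:} We show that there are no $x\in S^-$ and $x'\in S^+$ with $x<x'$. Suppose there are, and let $\varphi$ be a test function at $x$. Put $\Phi_1(z):=\varphi(z)+\ve(z-x)^2/(1+z)$, with $\ve>0$ so small that $\calL\Phi_1(x)<0$. Then $\Phi_1\in\calD$. Outside any neighborhood of $x$, the difference $\Phi_1-\varphi$ is at least a positive multiple of $1+z$. So we can fix $d>0$ and a large $\lambda$, satisfying the inequality in (\ref{gain}), such that
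\[
\calL\Phi_1+\lambda(\varphi-\Phi_1)\le-2d(1+z),\qquad z>0.
\]
For $j\ge2$ put $\Phi_j(z):=\varphi(z)+d(1+z)/\lambda$. All the $\Phi_i$ dominate $\pi$.

Give regime $1$ the coefficients $(\mu,\sigma)$, and let it jump only to regime $2$, at rate $\lambda$. For $j\ge2$ take $\mu_j=0$, $\sigma_j=h$ and $q_{jl}=h$ for all $l\ne j$, where $h\in(0,1)$. The chain is irreducible. The expression $\calA_i\Phi_i-r\Phi_i+\sum_lq_{il}\Phi_l$ is at most $-d(1+z)$ for $i=1$, and at most $(Ch-rd/\lambda)(1+z)$ for $i\ge2$, with $C$ independent of $h$. Fix $h$ so small that it is at most some $-d'<0$ for all $i$ and $z$. By It\^o's formula, $e^{-rt}\Phi_{\theta_t}(X_t)+d'\int_0^te^{-rs}ds$ is a nonnegative supermartingale. Whatever the intensities are,
\[
v_1(x)\le\Phi_1(x)-d'\,\bbE^{1,x}\int_0^{T_1}e^{-rs}ds<\pi(x).
\]
Next let $\xi$ be the first switching time. Stopping at the first opportunity after $\xi$ gives
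\[
v_1(x')\ge\bbE^{1,x'}\left[e^{-r\xi}\,\eta_2R^2_{r+q_2+\eta_2}\pi(X_\xi)\right],
\]
where $R^2$ is the resolvent of $\calA_2$. By Fatou's lemma, the lower limit of the right side as $\eta_2\to\infty$ is at least $\lambda R_{r+\lambda}\pi(x')>\pi(x')$. So (\ref{bad}) holds for a large common intensity, a contradiction.

{\bf Step 2:} Put $c:=\sup S^+$, with $\sup\emptyset=0$. Then $(0,c)$ misses $S^-$ and $(c,\infty)$ misses $S^+$. Hence $\widetilde\pi$ is first convex and then concave, and
\[
(\zeta+\beta)\,\widetilde\pi'(x^{\zeta+\beta})=x^{-\beta}\left(x\pi'(x)+\zeta\pi(x)\right)
\]
is unimodal for all $\zeta>0$ and $\beta>1$. The limits $(\zeta,\beta)\to(0,1+a)$ and $(\zeta,\beta)\to(a,1)$ give (P3). This completes the proof of Theorem \ref{main}(ii). \qed

\subsection{Separated scales: sharpness of the constant $1/2$}
We prove Theorem \ref{half}(ii). Given $c>\frac12$, choose $0<\ve<\rho<1$ with $1/(1-\ve+\rho)<c$. Then choose $n\ge2$ with $\rho^{n-1}<\frac12$, and put $B:=\rho/\ve>1$. For a small $h>0$, let $\ell_k:=h^{4(n+1-k)}$ and
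\[
\pi(e^y):=B^{\sum_{k=1}^n\min(y/\ell_k,1)} .
\]
For small $h$ this payoff is in $\calP_1$, with $\olx=e^{\ell_n}$, and it is bounded by $B^n$. As $h\to0$, we have $\pi(e^y)\to B^k$ if $y/\ell_k\to\infty$ and, when $k<n$, also $y/\ell_{k+1}\to0$. We have $\pi(e^y)\to0$ if $y/\ell_1\to-\infty$.

The admissible regimes are $d_1,\dots,d_n$, each with intensity $1/h$. For each $k<n$ there are two further regimes $u_k$ and $w_k$. The transition rates are
\[
d_k\xrightarrow{\ \ve\ }u_k\xrightarrow{\ 1\ }d_{k+1},\qquad d_k\xrightarrow{1-\ve}w_k\xrightarrow{\ 1\ }d_n\quad(k<n),\qquad d_n\xrightarrow{\ h^3\ }d_1 .
\]
Take $r=h$ and all volatilities equal to $h\ell_1$. Let $Y:=\log X$ have drift $0$ in $d_k$, drift $\ell_{k+1}/h$ in $u_k$ and drift $-\ell_k/h^2$ in $w_k$. Then all $\mu_i<r$ for small $h$.

The following estimates hold in probability as $h\to0$. The chain reaches $d_n$ in a time $O(1)$, over which the discount factor tends to $1$, and stays there until time $h^{-2}$. Each admissible regime on its path offers an opportunity within a time $o(1)$ of entry. The Brownian part of $Y$ is $O(\ell_1)$ up to time $h^{-2}$. Later rewards are at most $B^ne^{-1/h}$. Since the payoffs are uniformly bounded, limits in probability pass to expected rewards.

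Suppose that for every small $h$ some $b=b(h)$ satisfies $V^b\ge cv$. Along a sequence $h\to0$, one of the following cases holds.

\emph{Case 1: $\log b_{d_k}\le\ell_k/h^3$ for a fixed $k<n$.} Start in $d_k$ with $Y_0=2\ell_k/h^3=2h\ell_{k+1}$. With probability tending to $1$, the rule stops at $T_1$, so $V^b\to B^k$. Compare this with stopping at the first opportunity after leaving $d_k$. Through $w_k$, the process $Y$ changes by $o(Y_0)$ and the reward tends to $B^k$. Through $u_k$, it reaches the order $\ell_{k+1}/h$ and the reward tends to $B^{k+1}$. Hence $\limsup V^b/v\le1/(1-\ve+\rho)<c$.

\emph{Case 2: $\log b_{d_k}>\ell_k/h^3$ for all $k<n$.} Start in $d_1$ with $Y_0=\ell_1/h$. Stopping at $T_1$ shows that $\liminf v\ge B$. While the chain is in $d_k$, $k<n$, on its way to $d_n$, we have $Y=O(\ell_k/h)$. So with probability tending to $1$, the rule does not stop before $d_n$. If the path passes through some $w_k$, then $Y$ becomes negative of order $\ell_k/h^2$ and the reward tends to $0$. The remaining path has probability $\ve^{n-1}$. Hence $\limsup V^b\le\ve^{n-1}B^n=B\rho^{n-1}$, and $\limsup V^b/v<\frac12$.

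Both cases contradict $V^b\ge cv$. \qed

\section{Conclusions}
For regime-switching geometric Brownian motions with drifts below the discount rate, we have identified the continuous nonnegative payoffs of at most linear growth for which constrained stopping is of threshold type for all parameters. The answer depends on the regime constraint only through whether one regime or several are admissible. For these payoffs, value matching at positive thresholds is enough for verification. For payoffs in $\calP_1$, a suitable threshold rule loses at most half of the value, and this bound is sharp.

Some questions remain. Our converse concerns all parameters at once, and a payoff outside $\calP_A$ may still have a threshold solution in a particular model. For $|A|\ge2$ we characterize positive thresholds by $|A|$ equations but give no closed form. Finally, our example for the constant $1/2$ uses many regimes, and we do not know the best constant for a fixed $N$.

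\end{document}
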